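# Arbitrarily Fine Logarithmic Quantization Can Destroy Second-order Edge Agreement on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Wang and Zheng proved exponential edge agreement of second-order agents when a logarithmic quantizer is fine enough for the given directed graph. We show that such a restriction is necessary at arbitrarily high gain, even for the standard logarithmic quantizer. For every small logarithmic step Δ and every η > 0, we construct a weighted digraph with a spanning tree and O(1/Δ) double integrators. On it, the protocol has exponentially diverging solutions for all gains α, β such that ln(α/β) is at distance at least η from Δℤ. The example survives when the jumps of the quantizer are replaced by narrow ramps. Conversely, for a nondecreasing Lipschitz quantizer with relative error below sin(π/2N)/√2, sufficiently high gain gives agreement on any N-node digraph with a spanning tree. For ramped logarithmic quantizers, the smallest network on which high gain can fail therefore has Θ(1/Δ) agents.

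**Keywords:** edge agreement, directed graph, logarithmic quantizer, lower bound.

## 1. Introduction

A logarithmic quantizer multiplies each measurement by a bounded positive factor. First-order agents tolerate this on every digraph with a spanning tree, however coarse the quantizer is [11]. For double integrators with exact measurements, a sufficiently large velocity gain gives agreement on every such digraph [2]. It is natural to expect that high gain also overcomes logarithmic quantization.

Quantized relative measurements were analysed through the incidence matrix in [3]. Second-order results for undirected graphs appear in [4, 5], and Liu, Cao and De Persis [4] also observed oscillations on directed graphs. Zeng, Wang and Zheng [1] treated directed graphs with gains α = σ² and β = σ³. They obtained exponential agreement when the relative quantization error is below a bound depending on the graph and on σ. Dynamic quantizers were considered later in [6]. On the negative side, fixed gains can fail as a directed network grows [7], and a ring can be destabilized by its position and velocity Laplacians having unsuitable asymmetries [8]. Neither result gives a fixed graph on which a fixed quantizer defeats arbitrarily high gain, and we know of no earlier example of this kind.

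This paper makes two contributions. The main one is such an example, with O(1/Δ) agents, for the quantizer used in the simulations of [1]. It covers all gains outside arbitrarily narrow bands around the resonances α/β ∈ exp(Δℤ). The errors are those the quantizer actually makes, and the same odd map acts on every position and every velocity. The second contribution is a sufficient condition of matching order for nondecreasing Lipschitz quantizers.

The linear instability behind the example is related to that of [8]. The new step is to make the quantizer create the mismatch between the two Laplacians. We pass to limits with occupation measures, in the manner of Artstein and Vigodner [9]. The sufficient condition uses a covering theorem of Bezdek and Schneider [10].

Section 2 collects preliminaries. Section 3 states the results and proves the sufficient condition. Section 4 constructs the example, and Section 5 concludes.

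## 2. Basic Notions and Preliminary Results

Let 𝒢 be a digraph on N ≥ 2 nodes with weights a_ij ≥ 0. Agent i *reads* j if a_ij > 0. The graph is *quasi-strongly connected* if every node has a chain of readings leading to one root, that is, if it has a directed spanning tree.

For Δ > 0 put ρ = e^Δ. The standard logarithmic quantizer is

$$q_0(y)=\operatorname{sign}(y)\,\rho^{\lfloor\log_\rho|y|\rfloor+1/2},\qquad q_0(0)=0 .$$

Its *thresholds* are ±ρ^k and its *levels* are ±ρ^{k+1/2}, for k ∈ ℤ. At a threshold, a *reading* may take any value between the two adjacent levels. Solutions are understood in this sense, which includes Filippov and Krasovskii solutions.

For 0 < r < ρ − 1, let q_r be the continuous odd map that is affine on each interval [ρ^k, (1+r)ρ^k] and agrees with q₀ at the other positive points. It is Lipschitz. Every q_r, including q₀, is nondecreasing, satisfies q_r(ρy) = ρq_r(y), and has relative error at most e^{Δ/2} − 1.

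**Lemma 1** ([11]). Let 𝒢 be quasi-strongly connected and let ẇ_i = Σ_j k_ij(t)(w_j − w_i), where a_ij/2 ≤ k_ij(t) ≤ 2a_ij. Then max w − min w decays exponentially, with constants depending only on 𝒢.

The uniform estimate extends from piecewise continuous to measurable coefficients by approximation.

**Lemma 2** ([10, Theorem 1]). If spherically convex bodies K₁, …, K_m cover a closed hemisphere B of a sphere of dimension at least two, then the inradii of the sets K_i ∩ B sum to at least π/2.

**Lemma 3.** Let 𝒢 be quasi-strongly connected and 0 ≤ ϑ < sin(π/2N). There is c > 0 such that all vectors s₁, …, s_N, g in a real Hilbert space satisfy

$$\max_i\Big\{\Big\|\sum_j a_{ij}(s_j-s_i)-g\Big\|-\vartheta\sum_j a_{ij}\|s_j-s_i\|\Big\}\ge c\max_{i,j}\|s_i-s_j\| .$$

*Proof.* We may work in ℝ^{N+2} and assume that the points s_i have diameter one. Large g is trivial, so by compactness it suffices to show that the left side is positive.

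The normal cones at the vertices of conv{s_i} cover the space. If g ≠ 0, let B be the hemisphere centred at g/‖g‖. If g = 0, let B be centred in the direction of some nonzero s_j − s_root. By Lemma 2, the cone of some vertex z contains a cap of radius π/2N lying in B. The centre u of this cap satisfies ⟨u, z − s_j⟩ ≥ sin(π/2N)‖z − s_j‖ for all j. Hence, whenever s_i = z,

$$\Big\langle u,\;g-\sum_j a_{ij}(s_j-s_i)\Big\rangle\ge\langle u,g\rangle+\sin\frac{\pi}{2N}\sum_j a_{ij}\|s_j-s_i\| .$$

If g ≠ 0, then ⟨u, g⟩ > 0 and we are done. If g = 0, then z ≠ s_root, so some node located at z reads a node located elsewhere. Take that node as i. ∎

**Lemma 4.** Let p be nondecreasing and Lipschitz. Suppose w solves ẇ_i = Σ_j a_ij p(w_j − w_i) + b_i on all of ℝ, with constant b_i and bounded differences w_i − w_j. Then these differences are constant.

*Proof.* Fix h > 0. The bounded function u(t) = w(t+h) − w(t) solves a linear consensus equation with bounded nonnegative coefficients. So max u is nonincreasing and min u is nondecreasing. Let M₊ and M₋ be their limits at −∞.

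A limit of backward translates of w, with constants subtracted, is a solution for which max u ≡ M₊ and min u ≡ M₋. Since the coefficients are bounded, a coordinate that is once below M₊ stays below it. Hence u_i ≡ M₊ for some i, and likewise u_j ≡ M₋ for some j. Boundedness of w_i − w_j forces M₊ = M₋. Thus the original u has equal coordinates at all times. ∎

## 3. Limits of Quantized Edge Agreement under Directed Graphs

### 3.1 Problem Formulation

The closed loop of [1] is

$$\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i,t)+\sum_j a_{ij}\big[\alpha\,q(x_j-x_i)+\beta\,q(v_j-v_i)\big]. \tag{1}$$

The quantizer q acts componentwise. The function f is continuous and satisfies |f(x,v,t) − f(x′,v′,t)| ≤ ξ₁|x − x′| + ξ₂|v − v′|. *Edge agreement* means that the position and velocity differences across all edges tend to zero.

Put κ = α/β and ε = α/β², and use κt as the new time. Then (1) becomes

$$\varepsilon\ddot x_i=\sum_j a_{ij}F[x_j-x_i]+f_i/\alpha,\qquad F[z]=q(z)+p(\dot z),\qquad p(y)=q(\kappa y)/\kappa, \tag{2}$$

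where f_i is the value of f at agent i. The gains of [1] give κ = 1/σ and ε = σ⁻⁴. If q = q_r, then p depends on κ only modulo powers of ρ, and its thresholds and levels are those of q divided by κ.

### 3.2 Main Results

**Theorem 1.** There are absolute constants C₀, Δ₀ > 0 with the following property. For every Δ ≤ Δ₀ and η > 0, there are a quasi-strongly connected weighted digraph with at most C₀/Δ nodes and a number r₀ > 0 such that the following holds. Let the agents be scalar, f = 0, and q = q_r with 0 ≤ r ≤ r₀. For all α, β > 0 with

$$\operatorname{dist}\big(\ln(\alpha/\beta),\,\Delta\mathbb Z\big)\ge\eta, \tag{3}$$

there is an initial state from which the edge state of every solution of (1) grows exponentially.

The proof occupies Section 4.

**Theorem 2.** Let 𝒢 be quasi-strongly connected with N nodes, and let ξ₁, ξ₂ be arbitrary. Let q be nondecreasing and Lipschitz, with

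$$|q(y)-y|\le\delta|y|,\qquad \delta<\tfrac1{\sqrt2}\sin\tfrac{\pi}{2N}.$$

For all sufficiently large σ, system (1) with α = σ² and β = σ³ reaches edge agreement globally and exponentially.

*Proof.* Use the form (2), and let z collect the differences of x and ẋ across the edges. The differences of the terms f_i/α are o(1)|z| as σ → ∞.

In each component, the velocity terms form a system as in Lemma 1 on the time scale ε. Variation of constants and Gronwall's inequality give |z(t)| ≤ C_T|z(0)| on [0,T], uniformly for large σ. It therefore suffices to find T such that, for large σ and any initial time, every solution has |z(t)| ≤ |z(0)|/2 for some t ∈ [1,T].

Suppose this fails along a sequence σ → ∞. Replacing q by q(s·)/s for a suitable s > 0, we may assume |z(0)| = 1. This preserves all hypotheses and the Lipschitz constant. Along a subsequence, the position differences converge uniformly, and the maps q and p converge locally uniformly.

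Fix t ∈ (0,T), magnify time around t by 1/ε, and remove the common motion. Each component of any limit of the velocities is a solution as in Lemma 4. Hence ε(ẍ_i − ẍ₁)(t) → 0. By dominated convergence, this also holds in L²(0,T).

Apply Lemma 3 in L²(0,T), with s_i = x_i + ẋ_i, g = εẍ₁ − f₁/α and ϑ = √2δ. For y = x_j − x_i we have

$$\|y\|^2+\|\dot y\|^2\le\|s_j-s_i\|^2+|y(0)|^2 .$$

So (2) gives

$$\Big\|\sum_j a_{ij}(s_j-s_i)-g\Big\|\le\sqrt2\,\delta\sum_j a_{ij}\|s_j-s_i\|+C+o(1),$$

with C independent of T. Lemma 3 bounds all ‖s_j − s_i‖, and hence ∫₀ᵀ|z|² ≤ C′ + o(1), with C′ independent of T. For large T this contradicts |z| > 1/2 on [1,T]. ∎

**Corollary 1.** Let N(Δ) be the least order of a quasi-strongly connected weighted digraph on which edge agreement fails for arbitrarily large σ, with α = σ², β = σ³, f = 0 and q = q_r for some r > 0. Then, as Δ → 0,

$$\big(\pi/\sqrt2-o(1)\big)/\Delta\le N(\Delta)\le C_0/\Delta .$$

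*Proof.* Use Theorem 2 with δ = e^{Δ/2} − 1, and Theorem 1 with η = Δ/4. ∎

**Remark 1.** The accuracy condition in [1] cannot be replaced by any condition that tolerates relative errors of larger order than 1/N on all N-node graphs for all large σ. This remains so if only q₀ is considered. Quantization is the cause of the failure: on the graph of Theorem 1, exact measurements give agreement for all large σ, by Theorem 2.

**Remark 2.** If α/β is a power of ρ, then v = −(α/β)x cancels the force on every link, and our construction does not apply. Also, Theorem 2 needs continuity, so the order 1/Δ is proved optimal only for r > 0. The example uses weights of very different sizes, and we have not evaluated C₀.

## 4. The Diverging Network

The network is a chain whose links contain small probes. At high gain, the velocity of a probe slides on a threshold while its position keeps moving through thresholds. Reading the probes from opposite sides of that velocity threshold makes a link asymmetric in velocity, by a relative amount Δ, but not in position. About 1/Δ such links suffice for instability. The main difficulty is to prevent the positions from also sticking at thresholds.

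### 4.1 Construction

We choose, in order, K large, γ small, M large and Δ small. The numbers K, γ, M will be absolute constants. Put

$$n=\lceil K/\Delta\rceil,\qquad c=1+1/n,\qquad \chi=e^{-K/40}.$$

The symbols C and O(·) denote absolute constants, independent of these choices. We write X ≲ Y for X ≤ K^C Y.

For 1 ≤ m ≤ M, choose an integer k_m with ρ^{1/2−k_m} = (mΔ/2M)(1 + O(Δ)). Choose numbers

$$\rho^{1/2}<\varphi_M<\dots<\varphi_1<\rho^{1/2}(1+\Delta^2)$$

that are algebraically independent over ℚ(ρ), and set θ_m = φ_m ρ^{−k_m}. Finally, let μ be a small power of ρ.

The chain nodes are 0, …, n − 1, with n identified with 0. Node 0 reads nobody and rests at the origin. For each stage i = 1, …, n and each m, add two *probes* P, P̃ and two *shadows* S, S̃. The readings are as follows.

| Node | Reads (weight) | Also reads (weight) |
|---|---|---|
| P | i − 1 (1/μ) | i (θ_m/μ) |
| P̃ | i (1/μ) | i − 1 (θ_m/μ) |
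| S | P (μ⁻³) | i − 1 (μ⁻²) |
| S̃ | P̃ (μ⁻³) | i − 1 (μ⁻²) |
| chain node i ≠ 0 | each S of stage i + 1 (c/(Mθ_m)) | each S̃ of stage i (1/(Mθ_m)) |

The graph is quasi-strongly connected and has n(4M + 1) nodes. Suppressing indices where possible, define

$$y_i=x_i-x_{i-1},\quad h=x_P-x_{i-1},\quad \tilde h=x_i-x_{\tilde P},\quad \zeta=\frac{x_P-x_S}{\mu},\quad \tilde\zeta=\frac{x_{\tilde P}-x_{\tilde S}}{\mu}.$$

Put H_m = ρ^{k_m}h and G_m = y_i − h. We call H_m, ρ^{k_m}h̃, ρ^{k_m}ζ and ζ̃ the *trackers* of stage i. The chain equations are

$$\varepsilon\ddot x_i=\Gamma_i:=cR_{i+1}-L_i,\qquad R_i=\frac1M\sum_m\frac{F[h-\mu\zeta]}{\theta_m},\qquad L_i=\frac1M\sum_m\frac{F[\tilde h+\mu\tilde\zeta]}{\theta_m}. \tag{4}$$

The target dynamics is ẏ = 𝓛y on vectors with Σy_i = 0. Here 𝓛 = 𝒦 − I, and the circulant matrix 𝒦 is defined by

$$c(\mathcal Ky)_{i+1}=(1+\Delta)(\mathcal Ky)_i-\Delta y_i,\qquad i\in\mathbb Z_n .$$

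Norms on ℝⁿ are taken with respect to the uniform probability measure. Summing a geometric series shows that the entries of 𝒦 are O(Δ), so ‖𝒦y‖_∞ ≲ ‖y‖₂.

With ω = exp(2π√−1/n), the eigenvalues of 𝓛 are

$$\lambda_j=\frac{\Delta}{1+\Delta-c\omega^j}-1\;\longrightarrow\;\frac{1+2\pi j\sqrt{-1}}{K-1-2\pi j\sqrt{-1}}\qquad(\Delta\to0).$$

Since 1 + Δ > c, their real parts decrease with |j| ≤ n/2. The index j = 0 is excluded by Σy_i = 0. For λ = λ₁ we obtain

$$K\lambda=1+2\pi\sqrt{-1}+O(1/K),\qquad \operatorname{Re}\lambda-\operatorname{Re}\lambda_2\ge K^{-2}. \tag{5}$$

Write y_i = Re(Aω^i) + y_i^⊥, where y^⊥ is orthogonal to the modes j = ±1. Put W_i = Re(λAω^i).

### 4.2 Invariant Conditions and Passage to the Limit

Start from rest, with

$$y_i=\operatorname{Re}\omega^i,\qquad H_m=\rho^{k_m}\tilde h=(1-m\Delta/2M)\,y_i,\qquad \rho^{k_m}\zeta=\tilde\zeta=y_i .$$

Consider the following conditions, in which Λ ≥ 1 is an absolute constant fixed in Section 4.5.

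- **(B1)** ‖y^⊥‖_∞ ≤ γ|A|.
- **(B2)** |A(t) − e^{λ(t−s)}A(s)| ≤ γ|A(t)| for all s ∈ [t − K, t] in the domain of the solution.
- **(B3)** Every tracker z of stage i satisfies |z − y_i| ≤ ΛΔ|A|.
- **(B4)** In every stage i, max{|H_m − H_{m′}|/Δ, |W_i|} ≥ √γ|A| whenever |m − m′| ≥ χM.

All four hold strictly at the start. By (5), condition (B2) makes |A| at least double over every interval of length K.

**Proposition 1.** There are μ and ε₀ > 0 such that (B1)–(B4) hold forever along every solution from this state, provided that ε ≤ ε₀, r ≤ μ² and (3) hold.

Suppose not. Take a sequence of counterexamples with μ → 0 and ε → 0, each stopped when a condition first becomes an equality. Translate that time to 0, and scale by a power of ρ so that 1 ≤ |A(0)| ≤ ρ. We may assume that κ ∈ [1,ρ] converges. By (3), its limit is not a power of ρ.

By (B1)–(B3), all positions, and also ζ and ζ̃, are bounded uniformly along the sequence. So are the velocities, for the following reason. Normalize each row of weights to sum to one. Each node j then has a path to 0 whose weights are bounded below independently of μ. Let ℓ_j be the least length of such a path. For small fixed ς > 0 and large fixed V, the box |ẋ_j| ≤ V(1 − ς^{ℓ_j}) is invariant: on each face, the velocity reading along the path outweighs all other readings.

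Consequently,

$$\begin{aligned}
\varepsilon\mu\,\ddot h&=-F[h]+\theta_mF[y_i-h]+o(1),\\
\varepsilon\mu^3\ddot\zeta&=-F[\zeta]+F[h-\mu\zeta]+o(1).
\end{aligned} \tag{6}$$

The variable h̃ satisfies the first equation too. The variable ζ̃ satisfies the second, with input F[y_i − h̃ − μζ̃]. The inputs are bounded, so ζ and ζ̃ also have bounded derivatives.

Pass to a subsequence along which all position variables converge locally uniformly. The limit is Lipschitz on a time interval from t₀ ∈ [−∞,0] to 0. If t₀ is finite, the limit starts from a multiple of our initial state. Otherwise it tends to zero at −∞. It satisfies (B1)–(B4), with an equality at time 0. We will show that all four conditions are strict there.

A *limit state at time t* is a subsequential limit of the velocities and readings at times tending to t ∈ (t₀,0). Weak compactness of the occupation measures gives, for almost every t, a probability measure on these states. Write 𝔼 for its expectation.

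From now on, ẏ_i, ḣ and so on denote coordinates of a limit state. The derivatives of the limiting positions are their expectations. In estimates at a single time we normalize |A| = 1.

### 4.3 What the Chain Reads

In every limit state there are readings for which

$$F[h]=\theta_mF[y_i-h],\quad F[\tilde h]=\theta_mF[y_i-\tilde h],\quad F[\zeta]=F[h],\quad F[\tilde\zeta]=F[y_i-\tilde h]. \tag{7}$$

To see this for a probe, look at the preceding time interval of length ε√μ. On it, the positions and the chain velocities change by o(1). The right side of (6) is nonincreasing in ḣ. Outside any neighbourhood of its limiting zero set, it points towards that set and is bounded away from zero. Since εμ ≪ ε√μ, the velocity reaches that neighbourhood and stays in it. For a shadow, use an interval of length εμ² in the same way.

The relative error bound and (7) give, for every tracker z,

$$z+\dot z=y_i+\dot y_i+O(\Delta)(1+|\dot y_i|). \tag{8}$$

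The constant does not depend on Λ once ΛΔ ≤ 1. The same estimate holds for R_i and L_i, and for each of their M terms F[·]/θ_m. By (B3),

$$\dot z=\dot y_i+O(\Delta)(1+|\dot y_i|). \tag{9}$$

Call m *stuck* if h or y_i − h is a threshold of q. Let ν_i be the fraction of stuck indices in stage i. A Lipschitz function has zero derivative almost everywhere on the preimage of a countable set. Hence, for almost every t,

$$\nu_i>0\ \Longrightarrow\ |\mathbb E\dot y_i|\le C\Delta(1+\mathbb E|\dot y_i|). \tag{10}$$

**Lemma 5.** In every limit state,

$$|L_i-R_i-\Delta\dot y_i|\le C\Delta\Big(\nu_i+\frac{1+|\dot y_i|}{M}\Big).$$

*Proof.* Call m *regular* if θ_m ∉ ℚ(ρ,κ). By algebraic independence, at most one m is not regular.

For regular m, the first equation in (7) cannot hold with both p-readings equal to levels and both q-readings equal to levels or zero. Indeed, a level of p cannot cancel a level of q, because κ is not a power of ρ. We could therefore solve for θ_m and obtain an element of ℚ(ρ,κ).

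*The two probes agree.* Let m be regular. Suppose either that h > h̃, or that h = h̃ and m is not stuck. We claim that the velocity of h is at most that of h̃. Otherwise, subtracting the first two equations in (7) gives four nonnegative differences of readings with sum zero. All four vanish. Equal readings at distinct points must be a level, so we are in the case just excluded.

The same holds with h and h̃ exchanged. Thus |h − h̃| is nonincreasing in time. It vanishes at t₀ or tends to zero at −∞, so h ≡ h̃. If m is not stuck, the two velocities are also equal in every limit state.

*Small velocities.* Let |ẏ_i| < 1/M. For regular m that is not stuck, the position readings in the mth terms of L_i and R_i agree. By (9), their velocity parts differ by O(Δ/M). Every other index contributes a difference O(Δ), by (8). This proves the estimate in this case.

*Other velocities.* Let |ẏ_i| ≥ 1/M. By (9),

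$$\dot G_m=\dot y_i\big(1-m\Delta/2M+O(M\Delta^2)\big), \tag{11}$$

and the same holds for the velocity of y_i − h̃. For all but at most one m, the number ẏ_i(1 − mΔ/2M) is at logarithmic distance at least Δ/8M from the thresholds of p. Call such m *clear*. For clear m, both velocities lie in the same open cell of p, so they give the same level.

Let m be regular and clear. In each of two cases, (7) requires p(ḣ) to lie strictly between two consecutive levels.

1. *The index m is not stuck.* The other three readings are levels or zero, so the required value is not a level. It is nonzero by (9).
2. *|ẏ_i| ≥ C₁, for a large absolute constant C₁.* Whatever the position readings are,
$$p(\dot H_m)=\rho^{1/2}p(\dot G_m)\big(1+O(\Delta^2)\big)+O(\Delta).$$
The number ρ^{1/2}p(Ġ_m) is a threshold of p, and its adjacent levels are at distance about Δ|ẏ_i|/2 from it.

In either case, the same threshold u lies between the two levels for both probes. The right side of (6) is bounded away from zero on both sides of u and points towards u. The argument for (7) now gives more: before the limit is taken, both probe velocities are within O(r) = O(μ²) of the corresponding threshold.

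By (9), the velocities of ζ and ζ̃ have nonzero limits with the sign of u. The shifts of order μ in (4) therefore make R_i read the level ρ^{−1/2}u and L_i read the level ρ^{1/2}u. After division by θ_m, these differ by

$$\Delta\dot y_i+O(\Delta^2)(1+|\dot y_i|).$$

The position parts agree if m is not stuck, and differ by O(Δ) otherwise.

A stuck index with |ẏ_i| < C₁ contributes an error O(Δ), by (8). The at most two irregular or unclear indices contribute O(Δ)(1 + |ẏ_i|). Averaging over m proves the lemma. ∎

### 4.4 Motion of the Chain

**Lemma 6.** For almost every t,

$$\|\mathbb E\dot y-\mathcal Ly\|_\infty\lesssim\chi\gamma,\qquad \max_i\mathbb E|\dot y_i-W_i|\lesssim\sqrt\gamma .$$

*Proof.* Let v be the vector of chain velocities. Before the limit, ε dΦ(v)/dt = ∇Φ(v)·Γ for every smooth Φ. Testing in time and letting ε → 0 gives 𝔼[∇Φ(v)·Γ] = 0. Linear and quadratic Φ yield

$$\mathbb E\Gamma_i=0,\qquad \mathbb E[\hat v^{T}Q\,\Gamma]=0 \tag{12}$$

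for every symmetric matrix Q, where v̂ = v − 𝔼v. Put

$$u=\dot y-\mathbb E\dot y,\qquad X^2=\mathbb E\|\dot y\|_2^2,\qquad \mathcal E=\|\nu\|_1+\frac{1+X}{M},\qquad d=\mathbb ER-\mathcal Ky .$$

*Step 1: the mean.* By (8), (12) and Lemma 5, for 1 ≤ i < n,

$$c\,d_{i+1}=(1+\Delta)d_i+\Delta e_i,\qquad |e_i|\le C\Big(\nu_i+\frac{1+\mathbb E|\dot y_i|}{M}\Big). \tag{13}$$

The average of d over i is O(Δ)(1 + X). Solving (13) backwards gives

$$d_i=\Big(\frac{c}{1+\Delta}\Big)^{n-i}d_n+O(K\|e\|_1).$$

The coefficients of d_n are at most one and have average at least 1/(CK). Hence ‖d‖_∞ ≲ 𝓔.

*Step 2: the fluctuations.* Take Q = I in (12), and write

$$\Gamma_i=(R_{i+1}-R_i)+R_{i+1}/n-\Delta\dot y_i-(L_i-R_i-\Delta\dot y_i).$$

Since v̂₀ = v̂_n = 0, we have

$$\sum\hat v_i(R_{i+1}-R_i)=-\sum u_iR_i,\qquad \sum\hat v_iu_i=-\sum\hat v_iu_{i+1}=\tfrac12\sum u_i^2,\qquad |\hat v_i|\le n\|u\|_2 .$$

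Thus the two drift terms have the dissipative sign. Estimate (8) and Lemma 5 give

$$\mathbb E\|u\|_2^2\le CK\,\mathcal E\,(\mathbb E\|u\|_2^2)^{1/2}.$$

So (𝔼‖u‖₂²)^{1/2} ≲ 𝓔. Together with Step 1, this gives X ≲ 1 + X/M, and hence X ≲ 1.

Next take Q to be the Dirichlet Laplacian of the chain. Then 𝔼Σ(u_{i+1} − u_i)Γ_i = 0. By (8), Γ_i equals u_{i+1} − u_i, plus a nonrandom term, plus O(Δ)(1 + |ẏ_i| + |ẏ_{i+1}|). Therefore 𝔼Σ(u_{i+1} − u_i)² ≲ Δ. The elementary inequality

$$\max_i u_i^2\le\|u\|_2^2+2\Big(\sum u_i^2\Big)^{1/2}\Big(\sum(u_{i+1}-u_i)^2\Big)^{1/2}$$

now gives 𝔼 max u_i² ≲ 𝓔. It follows that 𝔼|ẏ_i| ≲ 1 for every i. Using (8) and (B1),

$$\mathbb E\dot y_i=(\mathcal Ly)_i+d_i+O(K^C\Delta)=W_i+d_i+O(K^C\gamma). \tag{14}$$

*Step 3: few probes are stuck.* By (10) and (14),

$$\nu_i>0\ \Longrightarrow\ |W_i|\le|d_i|+K^C\gamma. \tag{15}$$

If |W_i| < √γ, then |y_i| ≥ 1/2 by (5). In that case (B3) leaves only O(1) thresholds available to the H_m. By (B4), each is occupied by at most χM + 1 indices. The numbers G_m = y_i(1 − mΔ/2M) + O(Δ²) are distinct and meet at most one threshold. Thus

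$$|W_i|<\sqrt\gamma\ \Longrightarrow\ \nu_i\le C\chi. \tag{16}$$

Also, by (5), at most C(Ksn + 1) stages have |W_i| ≤ s.

Consecutive values of d differ by ≲ Δ, and the average of d is ≲ Δ in absolute value. So |d_{i₀}| ≲ Δ for some i₀. Let U_j be the maximum of |d_i| over |i − i₀| ≤ j.

Suppose U_{j−1} ≤ √γ/2. Then (15) and (16) apply to all stages within distance j of i₀. Summing (13) outwards from i₀ gives

$$U_j\le C\Delta\sum_{l<j}U_l+K^C\chi\,(U_j+\gamma)+K^C/M\le C\Delta\sum_{l<j}U_l+U_j/2+\gamma .$$

Gronwall's inequality yields U_j ≤ 2e^{CK}γ < √γ/2. By induction this holds on the whole chain.

Now (15) and (16) give ‖ν‖₁ ≲ χ(‖d‖_∞ + γ). Since ‖d‖_∞ ≲ 𝓔 and χ is exponentially small in K, we get ‖d‖_∞ + 𝓔 ≲ χγ for large M. The lemma follows from (14) and the bound on max u_i². ∎

### 4.5 The Conditions Hold Strictly

Lemma 6 gives |Ȧ − λA| ≲ χγ|A|. So |A| is increasing, and (B2) is strict for large K.

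The matrix 𝓛 is normal, so

$$\frac{d}{dt}\|y^\perp\|_2\le\operatorname{Re}\lambda_2\,\|y^\perp\|_2+K^C\chi\gamma|A| .$$

The ratio ‖y^⊥‖₂/|A| either starts at zero or is bounded on an infinite past. By the gap in (5), it is ≲ χγ. The derivative of y^⊥ equals −y^⊥ + 𝒦y^⊥ up to an error ≲ χγ|A|. Since ‖𝒦y^⊥‖_∞ ≲ ‖y^⊥‖₂, we obtain ‖y^⊥‖_∞ ≲ χγ|A|. Thus (B1) is strict.

Lemma 6 also gives 𝔼|ẏ_i| ≤ |A|. Taking expectations in (8) and integrating shows that |z − y_i| ≤ CΔ|A| for every tracker, with C independent of Λ. Fixing Λ > C makes (B3) strict.

It remains to treat (B4).

**Lemma 7.** For γ sufficiently small, the following holds at time 0. If |W_i| ≤ 2√γ|A| and m′ − m ≥ χM, then H_m − H_{m′} ≥ 2√γΔ|A| when y_i > 0, and H_{m′} − H_m ≥ 2√γΔ|A| when y_i < 0.

*Proof.* By oddness, assume y_i(0) > 0. Fix K, and suppose the statement fails along a sequence of limiting systems with γ → 0, and with M → ∞ and Δ → 0 as required above. Normalize |A(0)| = 1 and work on I = [max(t₀, −K/10), 0].

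Along a subsequence, y_i converges to a mode Y(t) = Re(A_* e^{λt}) with |A_*| = 1 and Ẏ(0) = 0. By (5),

$$\tfrac12\le Y\le1,\qquad 0<\dot Y\le C/K\quad\text{for }-K/10\le t<0 .$$

Lemma 6 gives 𝔼|ẏ_i − Ẏ| → 0 uniformly.

Put b = (m′ − m)/2M ≥ χ/2 and D = (H_m − H_{m′})/Δ. By (B3) and (9), we have |D| ≤ 2Λ and D is uniformly Lipschitz. We may assume that b and D converge. Also (G_m − G_{m′})/Δ → bY. Define

$$J_G=\frac{q(G_m)-q(G_{m'})}{\Delta}\ge0,\qquad J_H=\frac{q(H_m)-q(H_{m'})}{\Delta}.$$

For almost every t < 0, implication (10) shows that eventually no index of this stage is stuck. Moreover 1/M ≤ ẏ_i ≤ C/K with probability tending to one. In such states, (11) gives Ġ_m > Ġ_{m′} > 0. Since φ_m > φ_{m′} > 1, equation (7) gives

$$p(\dot H_m)-p(\dot H_{m'})>\Delta(J_G-J_H).$$

If J_G = J_H = 0, monotonicity of p gives Ḋ ≥ 0. Otherwise J_G + |J_H| ≥ 1/3, and the relative error bound gives Ḋ ≥ J_G − J_H − C/K. In both cases,

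$$\dot D\ge J_G/2-J_H-|J_H|/2. \tag{17}$$

The remaining states contribute o(1) to the expectation, because |Ḋ| ≤ C(1 + |ẏ_i|).

We now average (17) in time. Let z be H_{m′} or G_{m′}, and let g be bounded, measurable and 1-periodic. A change of variables gives

$$\int_s^t g\big(\Delta^{-1}\ln z\big)\,dz\ \longrightarrow\ \big(Y(t)-Y(s)\big)\int_0^1g .$$

The derivative of z tends uniformly to Ẏ, which is positive for t < 0. So the phase Δ⁻¹ ln z becomes uniformly distributed modulo one on every subinterval of I.

With ψ = Δ⁻¹ ln H_{m′}, we have

$$J_H=Y\big(\lfloor\psi+D/Y+o(1)\rfloor-\lfloor\psi\rfloor\big)+o(1).$$

Therefore J_H and |J_H| converge weakly to D and |D|. Similarly, J_G converges weakly to bY. In the limit, (17) becomes

$$\dot D\ge b/4-D-|D|/2 .$$

If I begins at t₀, then D starts at bY ≥ b/2 and stays at least b/6. Otherwise I has length K/10. Starting from D ≥ −2Λ, the function D becomes nonnegative within time 2 ln(1 + 4Λ/b) ≤ K/20 + C. It then satisfies Ḋ ≥ b/4 − 3D/2, so D(0) ≥ b/7 for large K.

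In both cases D(0) ≥ χ/14. This contradicts D(0) < 2√γ → 0. ∎

Thus (B4) is strict as well, which proves Proposition 1. None of the estimates used to choose K, γ, M and the upper bound on Δ depends on η.

### 4.6 The Remaining Gains

Proposition 1 gives exponential growth when ε ≤ ε₀. For ε > ε₀, add three nodes in a directed cycle. Each reads its successor and node 0, both with weight w. No earlier node reads them, so Proposition 1 is unaffected.

In the time variable t√(w/ε), their positions satisfy

$$x''=-(2I-\Pi)x+O(\Delta)|x|+O\big(\sqrt{w/\varepsilon_0}\big)|x'|,$$

where Π is the cyclic permutation matrix. The matrix 2I − Π has two nonreal eigenvalues. The unperturbed first-order system is therefore diagonalizable, with two eigenvalues of equal positive real part and four of nonpositive real part.

Let z₊ and z₋ be the corresponding groups of eigencoordinates, and put V = |z₊|² − |z₋|². For Δ and w/ε₀ small enough, V′ is at least a fixed positive multiple of V whenever V > 0. Every solution starting with V > 0 then grows exponentially.

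The final graph has n(4M + 1) + 3 ≤ C₀/Δ nodes. Taking r₀ = μ² completes the proof of Theorem 1. ∎

## 5. Conclusions

No standard logarithmic quantizer with small step Δ makes high gain succeed on all digraphs with a spanning tree. A network of O(1/Δ) agents diverges for all gains outside arbitrarily narrow resonance bands. For ramped quantizers, this number of agents is optimal up to a constant factor. Two questions remain open here: whether exactly resonant gains can also be defeated, and whether ideal jumps allow smaller examples than ramps do.
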